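# A Short Proof of the Dual Characterization of the Chordal Graph Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Studený, Cussens and Kratochvíl showed that the *chordal graph polytope* is described by one lower bound together with inequalities indexed by the vertices of a *dual polyhedron*. We give a short, self-contained proof of this theorem. A point outside the polytope is cut off by an arbitrary hyperplane, and one explicit formula turns that hyperplane into a point of the dual polyhedron. As a supplement, we determine which vertices define facets and derive both directions of the dual formulation of the chordal graph conjecture.

**Keywords:** Decomposable models; characteristic imset; chordal graph polytope; dual polyhedron; separating hyperplane.

## 1. Introduction

This paper concerns a polytope that arises in learning *decomposable models*, the graphical models of chordal graphs (Lauritzen, 1996). When a graph is encoded by its *characteristic imset* (Hemmecke et al., 2012), the usual scores become affine functions. Finding a best model then means optimizing over the convex hull of these codes, the *chordal graph polytope*. To apply integer linear programming, one wants to know the inequalities describing it.

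Studený and Cussens (2016, 2017) introduced the *clutter inequalities*, proved that they define facets, and conjectured that there is only one further facet. Studený, Cussens and Kratochvíl (2020, Theorem 5) then described the polytope completely by the vertices of a *dual polyhedron*. This led them to a counter-example to the conjecture on six nodes.

Their proof is a chain of seven characterizations of cones and convex hulls. It passes through superset Möbius inversions of the imsets and through modified versions of these. The complete graph is added last, by a case analysis that relies on particular clutter inequalities. These in turn come from a junction tree argument about the zero-one points of the dual polyhedron.

We replace this chain by one formula, (9) below. It takes any separating vector, lowers the coefficient of the full node set, raises the coefficients of the singletons, and rescales. The proof uses no dual cones, superset Möbius inversion, junction trees or clutter inequalities, and it has no case analysis.

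Several ingredients come from earlier work. The two lemmas we use are known, and each is proved here in a few lines. Lemma 2 is equivalent to (Studený and Cussens, 2017, Lemma 3). Lemma 4, with its argument, is the first claim of (Studený et al., 2020, Lemma 4). The original proof also rests on convex duality and also adjusts singleton coefficients, in a different way. Tightening a single coefficient is a standard device of integer programming (Wolsey, 1998). It works here because the polytope is a pyramid with the complete graph as its apex, a fact implicit in the original proof and stated by Linusson and Restadh (2023). Corollary 6 parallels the correspondence between facets and extreme supermodular functions found for Bayesian networks by Cussens et al. (2017).

The 2020 paper has a journal version (Studený et al., 2021), whose full text we have not been able to consult. Our comparison therefore refers to the 2020 proof, the only one known to us, and we claim no priority for the two corollaries.

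### 1.1 Content of this paper

Section 2 fixes the notation and proves one identity. Section 3 defines the dual polyhedron, proves the theorem and draws two corollaries. Section 4 comments on what the argument uses. The whole proof of the theorem consists of Lemma 2, Lemma 4 and the argument following Theorem 5. Section 2.3 and Appendix A are needed only for the corollaries.

## 2. Basic concepts

Throughout, $N$ is a finite set with $n:=|N|\ge 2$, and $\mathcal P(N)$ is its power set. We work in the space $\mathsf E:=\mathbb R^{\mathcal P(N)\setminus\{\emptyset\}}$, with standard basis vectors $\delta_S$ and standard scalar product $\langle\cdot,\cdot\rangle$. The proof of the theorem uses two textbook facts (Barvinok, 2002).

- **(F1)** If a point $x$ lies outside a polytope $D$, then some vector $w$ satisfies $\langle w,x\rangle<\langle w,y\rangle$ for all $y\in D$.
- **(F2)** A linear function on a non-empty bounded polyhedron attains its minimum at a vertex.

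### 2.1 Chordal graphs

All graphs are undirected and have node set $N$. A set of pairwise adjacent nodes is *complete*, and an inclusion-maximal complete set is a *clique*. We write $H$ for the complete graph and call all other graphs *incomplete*.

A graph is *chordal* if it has no induced cycle of length four or more. Equivalently (Lauritzen, 1996), its cliques have an ordering $C_1,\dots,C_m$ with the *running intersection property*: for each $j\ge2$, the *separator*

$$S_j:=C_j\cap(C_1\cup\dots\cup C_{j-1})\quad\text{is contained in one of } C_1,\dots,C_{j-1}. \tag{1}$$

We fix such an ordering for each chordal graph and put $S_1:=\emptyset$.

### 2.2 Characteristic imsets and the chordal graph polytope

The *characteristic imset* $\mathsf c_G\in\mathsf E$ of a graph $G$ has $\mathsf c_G(S)=1$ if $S$ is complete in $G$, and $\mathsf c_G(S)=0$ otherwise. Thus $\mathsf c_H$ is the all-ones vector, while $\mathsf c_G(N)=0$ for every incomplete $G$. The *chordal graph polytope* is

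$$D_N:=\operatorname{conv}\{\mathsf c_G: G\text{ chordal}\}.$$

It lies in the affine space $\mathsf A:=\{\mathsf c\in\mathsf E:\mathsf c(\{i\})=1\text{ for all }i\in N\}$.

### 2.3 Clutter inequalities

A *clutter* is a family $\mathcal L\subseteq\mathcal P(N)$ in which no member contains another. If $\mathcal L$ has a singleton among its members, its *clutter inequality* for $\mathsf c\in\mathsf A$ is

$$\sum_{\emptyset\ne\mathcal B\subseteq\mathcal L}(-1)^{|\mathcal B|+1}\,\mathsf c\Big(\bigcup\mathcal B\Big)\ \ge\ 1. \tag{2}$$

**Conjecture 1 (chordal graph conjecture of Studený and Cussens)** *The facets of $D_N$ are exactly the faces defined by $\mathsf c(N)\ge0$ and by (2), where $\mathcal L$ ranges over the singleton-containing clutters with at least two members.*

### 2.4 Möbius inversion

Let $\lambda\in\mathbb R^{\mathcal P(N)}$ satisfy $\lambda(\emptyset)=0$. Its *subset Möbius inversion* $\kappa_\lambda\in\mathsf E$ is determined by either of the equivalent formulas

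$$\kappa_\lambda(S)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\lambda(T),\qquad\qquad \lambda(T)=\sum_{\emptyset\ne S\subseteq T}\kappa_\lambda(S). \tag{3}$$

The component $\kappa_\lambda(\emptyset)$ would be zero and is omitted. The map $\lambda\mapsto\kappa_\lambda$ is a linear bijection from $\{\lambda:\lambda(\emptyset)=0\}$ onto $\mathsf E$. For $\kappa\in\mathsf E$ and $i\in N$, put $\beta_i(\kappa):=\sum_{S\ni i}\kappa(S)$. The second formula in (3) gives

$$\lambda(N)=\langle\kappa_\lambda,\mathsf c_H\rangle,\qquad\qquad\lambda(N)-\lambda(N\setminus\{i\})=\beta_i(\kappa_\lambda). \tag{4}$$

**Lemma 2 (summation over complete sets)** *If $\lambda(\emptyset)=0$ and $G$ is chordal, then*

$$\langle\kappa_\lambda,\mathsf c_G\rangle=\sum_{j=1}^m\big(\lambda(C_j)-\lambda(S_j)\big). \tag{5}$$

**Proof** The left side is the sum of $\kappa_\lambda(S)$ over all non-empty complete sets $S$. Group these sets by the first clique containing them. By (1), a non-empty subset of $C_j$ lies in an earlier clique if and only if it lies in $S_j$. So the group of $C_j$ consists of the subsets of $C_j$ that are not subsets of $S_j$. By (3), it contributes $\lambda(C_j)-\lambda(S_j)$. ∎

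## 3. Dual characterization of the polytope

The following definition is due to Studený et al. (2020).

**Definition 3 (dual polyhedron)** The *dual polyhedron* $\mathsf P$ consists of those $\lambda\in\mathbb R^{\mathcal P(N)}$ with $\lambda(\emptyset)=0$ and $\lambda(N)=1$ that satisfy

$$\lambda(N)-\lambda(N\setminus\{i\})\ge0\qquad\text{for every }i\in N, \tag{6}$$

$$\sum_{j=1}^m\lambda(C_j)-\sum_{j=2}^m\lambda(S_j)\ge\lambda(N)\qquad\text{for every incomplete chordal graph }G. \tag{7}$$

Its set of vertices is denoted by $\operatorname{ext}(\mathsf P)$.

In (7), each separator is counted with its multiplicity. By (4) and (5), a vector $\lambda$ with $\lambda(\emptyset)=0$ belongs to $\mathsf P$ if and only if $\kappa=\kappa_\lambda$ satisfies

$$\langle\kappa,\mathsf c_H\rangle=1,\qquad\langle\kappa,\mathsf c_G\rangle\ge1\ \text{ for all incomplete chordal }G,\qquad\beta_i(\kappa)\ge0\ \text{ for all }i\in N. \tag{8}$$

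**Lemma 4 (boundedness)** *Any $\lambda$ satisfying (6) and (7) is non-decreasing with respect to inclusion. Hence $\mathsf P\subseteq[0,1]^{\mathcal P(N)}$.*

**Proof** Let $i\in T\subsetneq N$. The graph with the two cliques $T$ and $N\setminus\{i\}$ is chordal and incomplete, and its separator is $T\setminus\{i\}$. So (7) and (6) give

$$\lambda(T)-\lambda(T\setminus\{i\})\ \ge\ \lambda(N)-\lambda(N\setminus\{i\})\ \ge\ 0.$$

Thus deleting an element from a set, including from $N$, never increases $\lambda$. ∎

We can now prove the theorem.

**Theorem 5 (dual characterization; Studený, Cussens and Kratochvíl)** *Let $|N|\ge2$ and $\mathsf c\in\mathsf A$. Then*

$$\mathsf c\in D_N\quad\Longleftrightarrow\quad\mathsf c(N)\ge0\ \text{ and }\ \langle\kappa_\lambda,\mathsf c\rangle\ge1\text{ for all }\lambda\in\operatorname{ext}(\mathsf P).$$

**Proof** For every chordal $G$, the vector $\mathsf c_G$ is non-negative and, by (8), satisfies the other inequalities on the right. So all these inequalities hold on $D_N$.

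Conversely, suppose that $\mathsf c(N)\ge0$ and $\mathsf c\notin D_N$. We find a vertex of $\mathsf P$ whose inequality fails at $\mathsf c$. By (F1), there is $w\in\mathsf E$ with

$$\langle w,\mathsf c\rangle<\mu:=\min_{G\text{ chordal}}\langle w,\mathsf c_G\rangle.$$

Put $\alpha:=\langle w,\mathsf c_H\rangle-\mu\ge0$. Take $t$ so large that $\mu+nt>0$ and $\beta_i(w)-\alpha+t\ge0$ for all $i\in N$, and define

$$\kappa:=\frac{1}{\mu+nt}\Big(w-\alpha\,\delta_N+t\sum_{i\in N}\delta_{\{i\}}\Big). \tag{9}$$

The choice of $t$ gives $\beta_i(\kappa)\ge0$ for all $i$. Moreover, for every $x\in\mathsf A$,

$$(\mu+nt)\,\big(\langle\kappa,x\rangle-1\big)=\langle w,x\rangle-\mu-\alpha\,x(N).$$

The right side is

- zero at $x=\mathsf c_H$, by the definition of $\alpha$;
- non-negative at $x=\mathsf c_G$ for incomplete chordal $G$, because $\mathsf c_G(N)=0$;
- negative at $x=\mathsf c$, because $\langle w,\mathsf c\rangle<\mu$ and $\alpha\,\mathsf c(N)\ge0$.

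So $\kappa$ satisfies (8), and $\langle\kappa,\mathsf c\rangle<1$. In other words, the linear function $\lambda\mapsto\langle\kappa_\lambda,\mathsf c\rangle$ takes a value below $1$ on $\mathsf P$. By Lemma 4 and (F2), it does so at a vertex. ∎

**Example 1** Let $n=3$, and let $\mathsf c\in\mathsf A$ equal $1$ on the three pairs and $0$ on $N$. Take $w$ equal to $0$ on singletons, $-1$ on pairs and $3$ on $N$. A graph with $k\le2$ edges has $\langle w,\mathsf c_G\rangle=-k$, and $\langle w,\mathsf c_H\rangle=0$. Hence $\langle w,\mathsf c\rangle=-3<-2=\mu$ and $\alpha=2$. With $t=1$, formula (9) gives $\kappa(S)=(-1)^{|S|+1}$. This is the coefficient vector of (2) for the clutter of all singletons, and $\langle\kappa,\mathsf c\rangle=0<1$.

For $i\in N$, let $\lambda_{|i|}$ be the indicator of the sets containing $i$. Its inequality reads $\mathsf c(\{i\})\ge1$ and is trivial on $\mathsf A$. These are the only redundant inequalities in Theorem 5, as the next statement shows. It is proved in Appendix A.

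**Corollary 6 (vertices and facets)** *The vectors $\lambda_{|i|}$, $i\in N$, are vertices of $\mathsf P$. The map*

$$\lambda\mapsto\{\mathsf c\in D_N:\langle\kappa_\lambda,\mathsf c\rangle=1\}$$

*is a bijection from the remaining vertices onto the facets of $D_N$ containing $\mathsf c_H$. There is exactly one other facet, and it is defined by $\mathsf c(N)\ge0$.*

This yields (Studený et al., 2020, Corollary 6), including the direction whose proof is omitted there.

**Corollary 7 (dual form of the conjecture)** *Conjecture 1 holds for $N$ if and only if every vertex of $\mathsf P$ is a zero-one vector.*

**Proof** For a singleton-containing clutter $\mathcal L$, let $\lambda_{\mathcal L}$ be the indicator of the sets that contain a member of $\mathcal L$. By inclusion-exclusion, $\lambda_{\mathcal L}(T)$ is the sum of $(-1)^{|\mathcal B|+1}$ over the non-empty $\mathcal B\subseteq\mathcal L$ with $\bigcup\mathcal B\subseteq T$. Comparison with (3) shows that $\langle\kappa_{\lambda_{\mathcal L}},\mathsf c\rangle\ge1$ is the inequality (2). The clutters with one member give the vectors $\lambda_{|i|}$. By Corollary 6, it therefore suffices to show that the $\lambda_{\mathcal L}$ are exactly the zero-one vertices of $\mathsf P$.

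A zero-one point $\lambda\in\mathsf P$ is non-decreasing by Lemma 4, and (7) for the edgeless graph gives $\sum_i\lambda(\{i\})\ge1$. So $\lambda=\lambda_{\mathcal L}$, where the clutter $\mathcal L$ of minimal sets with value $1$ contains a singleton.

Conversely, $\lambda=\lambda_{\mathcal L}$ is non-decreasing, with $\lambda(\emptyset)=0$ and $\lambda(N)=1$. Hence (6) holds and every summand in (5) is non-negative. Since $\mathcal L$ contains a singleton, some clique has $\lambda(C_j)=1$. For the first such clique, $\lambda(S_j)=0$, because $S_j$ is empty or lies in an earlier clique. This proves (7). Finally, $\lambda$ is a vertex of $\mathsf P$ because it is a vertex of the cube containing $\mathsf P$. ∎

## 4. Conclusion: what the proof uses

The constraints defining $\mathsf P$ play two separate roles. The graph inequalities (7) say that $\langle\kappa_\lambda,\cdot\rangle$ is minimized over $D_N$ at the complete graph. This can be arranged by lowering the coefficient of $N$. The monotonicity inequalities (6) can be arranged by raising the singleton coefficients, which changes the function on $\mathsf A$ only by a constant.

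Chordality enters the proof of Theorem 5 only in translating (7) into (8). If (8) is taken as the definition of the dual polyhedron, the same proof applies to any class of graphs that contains $H$ and the two-clique graphs used in Lemma 4. The six-node counter-example of Studený et al. (2020) to Conjecture 1 is a separate construction, which we have not revisited.

## Appendix A. Proof of Corollary 6

We use one more textbook fact (Ziegler, 1995).

- **(F3)** Let $v$ be a vertex of a full-dimensional polytope $D\subseteq\mathbb R^d$, $d\ge1$. The cone $\{u:\langle u,x-v\rangle\ge0\text{ for all }x\in D\}$ is pointed, and its extreme rays are exactly the rays of inner normals of the facets containing $v$.

**Proof** For $x\in\mathsf E$, let $x'$ be its restriction to the sets of size at least two. This identifies $\mathsf A$ with $\mathbb R^d$, where $d=2^n-n-1$.

The polytope $D_N$ is full-dimensional in this space. Indeed, the edgeless graph gives the origin. For $|T|\ge2$, the chordal graph whose edges are the pairs inside $T$ gives the indicator of $\{S:S\subseteq T\}$, and these $d$ vectors form a unitriangular matrix. Also, $\mathsf c_H$ is a vertex of $D_N$, being the only maximizer of $\mathsf c(N)$. Let $\mathsf K\subseteq\mathbb R^d$ be the cone from (F3) at this vertex.

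Now consider the cone

$$\mathsf C:=\{\kappa\in\mathsf E:\ \beta_i(\kappa)\ge0\text{ for all }i\in N,\ \ \langle\kappa,\mathsf c_G-\mathsf c_H\rangle\ge0\text{ for all chordal }G\}.$$

By (4) and (5), it consists of the vectors $\kappa_\lambda$ for which $\lambda(\emptyset)=0$, (6) and (7) hold. By Lemma 4, every non-zero such $\lambda$ has $\lambda(N)>0$. So each ray of $\mathsf C$ contains exactly one $\kappa_\lambda$ with $\lambda\in\mathsf P$, and the extreme rays of $\mathsf C$ correspond to the vertices of $\mathsf P$.

The linear map $\kappa\mapsto\big((\beta_i(\kappa))_{i\in N},\,\kappa'\big)$ is a bijection from $\mathsf E$ onto $\mathbb R^N\times\mathbb R^d$, since $\kappa(\{i\})$ can be recovered from $\beta_i(\kappa)$ and $\kappa'$. As $\mathsf c_G-\mathsf c_H$ vanishes on singletons, this map sends $\mathsf C$ onto $[0,\infty)^N\times\mathsf K$.

The extreme rays of a product of two pointed cones are those of the factors, padded with zeros. The first factor gives $\kappa=\delta_{\{i\}}$, that is, $\lambda=\lambda_{|i|}$. By (F3), the second factor gives exactly one vertex $\lambda$ for each facet containing $\mathsf c_H$, with $\kappa_\lambda'$ an inner normal of that facet. Since

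$$\langle\kappa_\lambda,\mathsf c\rangle-1=\langle\kappa'_\lambda,\mathsf c'-\mathsf c'_H\rangle\qquad\text{for }\mathsf c\in\mathsf A,$$

the inequality of $\lambda$ defines this facet.

Finally, some facet avoids $\mathsf c_H$, because no point lies on all facets of a polytope of positive dimension. The vertices of such a facet are imsets of incomplete graphs. It is therefore contained in the proper face $\{\mathsf c\in D_N:\mathsf c(N)=0\}$, and so equals that face. ∎
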